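\documentclass[10pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\eps}{\varepsilon}

\title{\bf Mean and typical covering numbers\\ in nonparametric regression}
\author{Claude}
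\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vapnik--Chervonenkis bounds for regression involve the mean of an empirical $L^1$ covering number. We determine how much larger than a typical value this mean can be. Consider $[0,1]$-valued functions and $n$ independent, possibly nonstationary observations. Let $M$ be a median of the covering number at radius $r$, and let $\eps=r+\log(4M)/n$. We prove that, for every $s\ge1$, the covering number at radius $C\eps^{1/s}$ has $L^s$ norm at most $2M$, with $C$ universal. An i.i.d.\ example shows that only the value of $C$ can be improved in this function of $\eps$.

For small $r\ge 1/n$, and after a fixed dilation of the radius, the worst case has an abrupt transition. The annealed entropy exceeds the quenched entropy by at most $2$ while the latter is at most $nr$, and it can reach $n$ once the latter is a large constant multiple of $nr$. We draw the consequences for Barrera's confidence intervals for truncated least squares. The proof adapts the minimal fragments of Park and Pham to the construction of coverings.
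\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the measures of complexity used in \cite{Bar22}. Given a family $\cH$ of functions and an independent sample $Z_{1:n}$, let $N(r)$ be the number of balls of radius $r$ needed to cover $\cH$ in the empirical $L^1$ norm. This random variable can be summarized in three ways,
\begin{equation}\label{eq:three}
\E\log N(r)\ \le\ \log\E N(r)\ \le\ \log\|N(r)\|_\infty ,
\end{equation}
which we call the \emph{quenched}, \emph{annealed} and \emph{uniform} entropies. The first suffices for the slow rates in \cite[Corollary 3.2]{Bar22}. The other two are the subject of \cite[Definition 3.5]{Bar22}. The fast rates for least squares in \cite[Theorems 4.1 and 4.2]{Bar22} are stated with the annealed entropy, as are the inequalities from which they descend \cite{Hau92,GKKW02,BG19}. A mean can be dominated by samples that are practically never observed, so it is natural to ask how much these bounds lose through the first inequality in \eqref{eq:three}.

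The distinction between the first two entropies is central to Vapnik's account of learning \cite{Vap98}. The quenched entropy characterizes uniform convergence \cite{VC81,GZ84}, while the annealed entropy enters the exponential bounds. The closest earlier result is due to Boucheron, Lugosi and Massart \cite{BLM00}: for functions with values in a set of $d$ elements,
\begin{equation}\label{eq:blm}
\log \E N(0)\le \frac{d-1}{\log d}\,\E\log N(0).
\end{equation}
Their method also applies to empirical fat-shattering dimensions \cite{AKLL02}. It does not answer our question, because $L^1$ covering numbers control neither these dimensions nor the number of patterns of a quantized family. For example, the indicators of sets with at most $nr$ points have $N(r)=1$. We know of no earlier counterpart of \eqref{eq:blm} for $L^1$ covering numbers at comparable positive radii.

Our main result, Theorem \ref{thm:main}, applies to every pointwise measurable family with values in $[0,1]$ and every independent sample. If $M$ is a median of $N(r)$, then
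\begin{equation}\label{eq:intro}
\big\|N(C\eps^{1/s})\big\|_s\le 2M\quad\text{for all } s\ge1,\qquad \eps=r+\frac{\log(4M)}{n},
\end{equation}
where $C$ is universal. With $1/45$ in place of $C$, the left-hand side can be as large as $e^n$ while $M=1$. Thus the mean is the highest moment that a typical value controls at a radius of order $\eps$.

Theorem \ref{thm:transition} gives the resulting picture for entropies. Fix a large constant $\kappa$, let $r\ge 1/n$ be small, and let the quenched entropy at radius $r$ be at most $Q\le n$. The largest possible annealed entropy at radius $\kappa r$ is then
\begin{equation}\label{eq:introtrans}
Q+O(1)\quad\text{if } Q\le nr,\qquad\qquad (1+o(1))\,n\log\frac{Q}{nr}\quad\text{as }\frac{Q}{nr}\to\infty .
\end{equation}
Both regimes matter for \cite{Bar22}, whose explicit intervals evaluate the annealed entropy at a radius of order $1/n$. At that radius it can be at least $n$ while the quenched entropy is at most $8$. We also give an example in which no choice of the free parameters in \cite[Theorem 4.1]{Bar22} makes the remainder small. On the other hand, once the radius is chosen according to \eqref{eq:intro}, the deviation inequality behind that theorem always gives a bound in terms of the quenched entropy.

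The core of the argument is Theorem \ref{thm:small}, whose first part needs no boundedness:
\begin{equation}\label{eq:introsmall}
\E\sup_{h\in\cH}\frac1n\sum_{k=1}^n|h_k(Z_k)|\le w\qquad\Longrightarrow\qquad \E N(2^{15}w)\le2 .
\end{equation}
Concentration of the supremum does not give this, even for bounded functions. The probability that it exceeds $Cw$ may have an exponent of order only $nw$, whereas the volumetric bound on the covering number has an exponent of order $n$. We use instead the theorem of Park and Pham \cite{PP24} on positive selector processes, by which large values of such a supremum are explained by sub-samples whose expected number is small. These sub-samples locate the large values of a function, but a covering must also specify those values. The new steps are a comparison showing that the values can be attached to the sample points as marks at a constant cost (Lemma \ref{lem:light}), and a decomposition that assembles the marked sub-samples into a covering with no logarithmic loss (Proposition \ref{pro:sparse}). We have not tried to optimize the constants.

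\subsubsection*{Organization of the paper}
Section \ref{sec:pre} fixes the notation. Section \ref{sec:small} proves \eqref{eq:introsmall} and its version for higher moments. Section \ref{sec:main} proves \eqref{eq:intro} and \eqref{eq:introtrans}, together with the lower bounds. Section \ref{sec:ls} returns to least squares.

\section{Conventions and a preliminary observation}\label{sec:pre}

We set out the notation in Section \ref{sec:not}. Section \ref{sec:lim} contains a limiting argument that will reduce our problems to finite ones.

\subsection{Notation}\label{sec:not}

\noindent{\itshape\bfseries Samples and families.} Throughout, $Z=Z_{1:n}$ has independent components with values in Polish spaces $S_1,\dots,S_n$. As in \cite{Bar22}, a \emph{sequential function} is a tuple $h=h_{1:n}$ of Borel functions $h_k:S_k\to\R$, and $h(z)=(h_k(z_k))_{k=1}^n$. An ordinary function $g$ is identified with $(g,\dots,g)$. Families $\cH$ of sequential functions are nonempty and \emph{pointwise measurable}: each member is a pointwise limit of members of a fixed countable subfamily.

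\medskip
\noindent{\itshape\bfseries Covering numbers.} For $K\subset\R^n$, let $\cov(K,R)$ be the least number of closed $\ell^1$ balls of radius $R$, with arbitrary centres, that cover $K$. The \emph{trace} of $\cH$ at $z$ is $\cH(z)=\{h(z):h\in\cH\}$, and
\[
\cN_1(\cH,z,r)=\cov(\cH(z),nr).
\]
This agrees with \cite[Definition 3.4]{Bar22}. When the family is clear we write $N(r)=\cN_1(\cH,Z,r)$. The norm of $L^s(\PP)$ is $\|\cdot\|_s$, and logarithms are natural.

\subsection{A remark on limits and measurability}\label{sec:lim}

\begin{lem}\label{lem:lsc}
If every point of $K\subset\R^n$ is the limit of a sequence $x_j\in K_j$, then $\cov(K,R)\le\liminf_j\cov(K_j,R)$.
\end{lem}

\begin{proof}
Suppose that the lower limit is $m<\infty$. Pass to a subsequence along which $K_j$ is covered by $m$ balls and each of the $m$ centres either converges or tends to infinity. If $x_j\to x$ with $x_j\in K_j$, then one of the $m$ balls contains $x_j$ for infinitely many $j$. Its centre must converge, and the limit is within $R$ of $x$.
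\end{proof}

Passing to the countable subfamily therefore changes no covering number, and \emph{we assume in the proofs that $\cH$ is countable}. The lemma also shows that $\cN_1(\cH,z,r)$ is the increasing limit of the covering numbers of finite subfamilies, and that each of these is a lower semicontinuous function of finitely many values $h_k(z_k)$. In particular $N(r)$ is measurable.

\section{Coverings of a family with small empirical norm}\label{sec:small}

Section \ref{sec:frag} recalls the combinatorial tool. Section \ref{sec:wit} applies it to the positions and to the values of the functions in a family, and Section \ref{sec:sparse} builds a covering from the outcome. The bounds on moments follow in Section \ref{sec:mom}.

\subsection{Minimal fragments}\label{sec:frag}

Let $\Omega$ be a finite set and $q:\Omega\to[0,\infty)$, and write $q^T=\prod_{\omega\in T}q(\omega)$. Let $W$ be the random subset of $\Omega$ that contains each $\omega$ independently with probability $q(\omega)/(1+q(\omega))$. Then
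\begin{equation}\label{eq:shift}
\PP(W=V\cup T)=\PP(W=V)\,q^T\qquad\text{whenever } V\cap T=\emptyset .
\end{equation}
Given a finite set $\Lambda$ of functions $\Omega\to[0,\infty)$, call $V\subset\Omega$ \emph{light} if $\sum_{V}\mu<\frac12\sum_\Omega\mu$ for every $\mu\in\Lambda$.

The next lemma is a form of the theorem of Park and Pham \cite{PP24}, and we claim no novelty for it. We give the proof because we need unequal probabilities and property (c). The use of a truncation level follows Bednorz, Martynek and Meller \cite{BMM22}.

\begin{lem}\label{lem:pp}
If $\PP(W\text{ is light})\ge1/2$, there is a family $\cT$ of nonempty sets, each contained in the support of a member of $\Lambda$, such that:
\begin{itemize}
\item[(a)] the support of every $\mu\in\Lambda$ contains a member of $\cT$;
\item[(b)] $\sum_{T\in\cT}8^{-|T|}q^T\le1$;
\item[(c)] if every $\mu\in\Lambda$ is the indicator of a set of $m$ points, then $|T|>m/2$ for all $T\in\cT$.
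\end{itemize}
\end{lem}

\begin{proof}
For $\mu\in\Lambda$, $\tau\ge0$ and $U\subset\Omega$, put
\[
J(\mu,\tau)=\{\mu>\tau\},\qquad D(\mu,\tau,U)=\sum_{U}(\mu\wedge\tau)-\sum_{\Omega\setminus U}(\mu\wedge\tau).
\]
Fix a light set $V$ and $\mu_0\in\Lambda$ with support $S$. Call $(\mu,\tau)$ \emph{admissible} if $D(\mu,\tau,V)\ge0$ and $J(\mu,\tau)\subset S\cup V$. The pair $(\mu_0,0)$ is admissible. Choose an admissible pair whose set $J=J(\mu,\tau)$ minimizes first $j=|J|$ and then $t=|J\setminus V|$. Let $T=J\setminus V\subset S$, and let $\cT(V)$ be the family of the sets $T$ obtained as $\mu_0$ ranges over $\Lambda$.

If $J$ were empty, then $\mu\wedge\tau=\mu$ and $V$ would not be light. Hence $j\ge1$. Raising $\tau$ to $\tau'=\min_J\mu$ strictly shrinks $J$ and adds $(\tau'-\tau)(j-2t)$ to $D(\mu,\tau,V)$. The minimality of $j$ therefore forces $t>j/2$. In the situation of (c) we have $j=m$. So $\cT(V)$ consists of nonempty sets and satisfies (a) and (c).

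Let $U=V\cup T$. The chosen pair satisfies
\begin{equation}\label{eq:canon}
J(\mu,\tau)\subset U,\qquad |J(\mu,\tau)|=j,\qquad D(\mu,\tau,U)\ge2t\tau .
\end{equation}
For each triple $(U,j,t)$ for which \eqref{eq:canon} has a solution, fix one solution $(\mu^*,\tau^*)$, depending only on the triple, and let $J^*=J(\mu^*,\tau^*)$. Removing $t$ points from $U$ lowers $D(\mu^*,\tau^*,\cdot)$ by at most $2t\tau^*$. Also $J^*\subset U\subset S\cup V$. Hence $(\mu^*,\tau^*)$ is admissible, and minimality gives $|J^*\setminus V|\ge t$. Since $J^*\setminus V\subset T$, we conclude that $T\subset J^*$.

For given $U$ and $t$, the number of pairs $(V,T)$ with $V$ light, $T\in\cT(V)$, $|T|=t$ and $V\cup T=U$ is thus at most
\[
\sum_{j=t}^{2t-1}\binom jt=\binom{2t}{t+1}\le\frac{4^t}2 .
\]
By \eqref{eq:shift},
\[
\sum_{V\text{ light}}\PP(W=V)\sum_{T\in\cT(V)}8^{-|T|}q^T\le\sum_{t\ge1}8^{-t}\,\frac{4^t}{2}=\frac12 .
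\]
As the light sets have probability at least $1/2$, one of the families $\cT(V)$ satisfies (b).
\end{proof}

\subsection{Positions and values}\label{sec:wit}

In this subsection and the next, $\cH$ and $S_1,\dots,S_n$ are finite, $L$ is a positive integer, and $w>0$ satisfies
\begin{equation}\label{eq:w}
\E\sup_{h\in\cH}\frac1n\sum_{k=1}^n|h_k(Z_k)|\le w .
\end{equation}
Put $a=8Lnw$. We define $n+1$ instances $(\Omega_m,q,\Lambda_m)$, $0\le m\le n$, of the setting of Section \ref{sec:frag}. Their random subsets are denoted by $W_m$.

\medskip
\noindent{\itshape\bfseries Positions.} Let $\Omega_0=\{(k,y):1\le k\le n,\ y\in S_k\}$ and $q(k,y)=L\,\PP(Z_k=y)$. Whenever $h\in\cH$, $z\in\prod_kS_k$ and $I\subset\{1,\dots,n\}$ satisfy $\sum_{k\in I}|h_k(z_k)|\ge a$, we put in $\Lambda_0$ the function that equals $|h_k(z_k)|$ at $(k,z_k)$ for $k\in I$ and vanishes elsewhere.

\medskip
\noindent{\itshape\bfseries Values.} For $1\le m\le n$, let $[u]_m$ be the integer obtained by rounding $mu/a$ towards zero. It is nonzero exactly when $|u|\ge a/m$, and $|u-(a/m)[u]_m|<a/m$. Let $\Omega_m$ consist of the triples $(k,y,i)$ with $i\neq0$ and $i=[h_k(y)]_m$ for some $h\in\cH$. We call $i$ the \emph{mark}, and we set
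\[
q(k,y,i)=L\,\PP(Z_k=y).
\]
Note that this mass is not divided among the marks: each one receives all of it. Whenever $h\in\cH$, $z\in\prod_kS_k$, $|I|=m$ and $|h_k(z_k)|\ge a/m$ for all $k\in I$, we put in $\Lambda_m$ the indicator of
\[
\{(k,z_k,[h_k(z_k)]_m):k\in I\}.
\]

\begin{lem}\label{lem:light}
For $0\le m\le n$, the set $W_m$ is light for $\Lambda_m$ with probability at least $1/2$.
\end{lem}

\begin{proof}
We use a replacement argument. Let $G$ be $\R$ or $\Z$. Let $\xi_{1:n}$ and $\zeta_{1:n}$ be two sequences of independent, finitely valued random vectors in $G^{\cH}$. Suppose that
\begin{equation}\label{eq:onestep}
\E\max_h\big(v(h)+\xi_k(h)\big)\le\E\max_h\big(v(h)+\zeta_k(h)\big)
\end{equation}
for every $k$ and every $v\in G^\cH$ with $\max v=0$. Then
\begin{equation}\label{eq:replace}
\E\max_h\sum_k\xi_k(h)\le\E\max_h\sum_k\zeta_k(h).
\end{equation}
To see this, make the two sequences independent and replace the summands one at a time. At each step, condition on the other $n-1$ summands and let $v$ be their sum minus its maximum.

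For $m=0$, take $G=\R$ and
\[
\xi_k(h)=\max\{|h_k(y)|:(k,y)\in W_0\},\qquad \zeta_k(h)=L|h_k(Z_k)|,
\]
with $\max\emptyset=0$. The function $f(y)=\max_h(v(h)+|h_k(y)|)$ is nonnegative. The left-hand side of \eqref{eq:onestep} is therefore at most
\[
\E\sum_{y:(k,y)\in W_0}f(y)\le L\,\E f(Z_k)\le \E\max_h\big(v(h)+L|h_k(Z_k)|\big),
\]
where the last step uses $Lv\le v$. By \eqref{eq:replace} and \eqref{eq:w}, $\E\max_h\sum_k\xi_k(h)\le Lnw=a/8$. If $W_0$ is not light, this maximum is at least $a/2$. Markov's inequality concludes.

For $m\ge1$, take $G=\Z$ and
\[
\xi_k(h)=\mathbf 1\{(k,y,[h_k(y)]_m)\in W_m\text{ for some }y\},\qquad \zeta_k(h)=2L\,\big|[h_k(Z_k)]_m\big| .
\]
Since $v$ is integer valued, $\max_h(v(h)+\xi_k(h))$ is the indicator of the event that $\xi_k(h)=1$ for some $h$ with $v(h)=0$. At a given $y$, these $h$ produce at most $2\max_{v(h)=0}|[h_k(y)]_m|$ distinct nonzero marks. By the union bound, the left-hand side of \eqref{eq:onestep} is at most $\E\max_{v(h)=0}\zeta_k(h)$, which is at most the right-hand side. Hence
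\[
\E\max_h\sum_k\xi_k(h)\le \frac{2Lm}{a}\,nw=\frac m4 .
\]
If $W_m$ is not light, this maximum is at least $m/2$, and Markov's inequality concludes again.
\end{proof}

\subsection{A covering by sparse vectors}\label{sec:sparse}

\begin{pro}\label{pro:sparse}
In the setting of Section \ref{sec:wit}, there are finite sets $\cC_\ell(z)\subset\R^n$, $0\le\ell\le n$, with the following properties. The vectors in $\cC_\ell(z)$ have at most $\ell$ nonzero coordinates, every point of $\cH(z)$ is within $\ell^1$ distance $32Lnw$ of $\bigcup_\ell\cC_\ell(z)$, and
\begin{equation}\label{eq:count}
\sum_{\ell=0}^n\Big(\frac L{1024}\Big)^{\ell}\,\E|\cC_\ell(Z)|\le2 .
\end{equation}
\end{pro}

\begin{proof}
\emph{Step 1: codes.} Let $\cT_m$ be the family given by Lemmas \ref{lem:pp} and \ref{lem:light} for $\Lambda_m$. A \emph{witness} is a pair $(m,T)$ with $T\in\cT_m$. The points of $T$ have distinct first entries, which form a set $I(T)$ of $|T|$ indices. The witness \emph{occurs} in $z$ if $z_k=y$ for each point $(k,y)$ or $(k,y,i)$ of $T$. It occurs in $Z$ with probability $P_T=L^{-|T|}q^T$. We have $|T|\ge\lfloor m/2\rfloor+1$, also when $m=0$. So Lemma \ref{lem:pp}(b) gives
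\[
\sum_{(m,T)}\Big(\frac L{32}\Big)^{|T|}P_T=\sum_{(m,T)}4^{-|T|}\,8^{-|T|}q^T\le\sum_{m\ge0}4^{-\lfloor m/2\rfloor-1}=\frac23 .
\]
A \emph{code} for $z$ is a set $\gamma$, possibly empty, of witnesses that occur in $z$ and have pairwise disjoint index sets. Let $I(\gamma)$ be the union of these index sets. Witnesses with disjoint index sets occur independently, so
\begin{equation}\label{eq:codes}
\E\sum_{\gamma\text{ code for }Z}\Big(\frac L{32}\Big)^{|I(\gamma)|}\le\prod_{(m,T)}\Big(1+\Big(\frac L{32}\Big)^{|T|}P_T\Big)\le e^{2/3}<2 .
\end{equation}
To a code we attach the vector $c(\gamma)\in\R^n$ defined as follows. Its $k$-th coordinate is $ai/m$ if $(k,z_k,i)\in T$ for some $(m,T)\in\gamma$ with $m\ge1$, and is zero otherwise.

\smallskip
\emph{Step 2: decomposition.} We claim that for every $x\in\cH(z)$ there is a code $\gamma$ for $z$ such that
\begin{equation}\label{eq:decomp}
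\sum_{k\notin I(\gamma)}|x_k|<a,\qquad\qquad (x-c(\gamma))^*_i\le\frac{3a}i\quad(1\le i\le n).
\end{equation}
Here $u_i^*$ denotes the $i$-th largest absolute value of a coordinate of $u$.

Start with $\gamma=\emptyset$ and with the set of free indices $F=\{1,\dots,n\}$. Call an integer $m\ge1$ \emph{active} if
\[
F_m=\{k\in F:|x_k|\ge a/m\}
\]
has at least $m$ elements. As long as some integer is active, let $m$ be the largest one. Then $|F_m|=m$, since otherwise $|F_m|$ would be a larger active integer. The set $\{(k,z_k,[x_k]_m):k\in F_m\}$ is thus the support of a member of $\Lambda_m$, and it contains some $T\in\cT_m$. Add $(m,T)$ to $\gamma$ and remove $I(T)$ from $F$.

Let $m_1,m_2,\dots$ be the successive values of $m$. Shrinking $F$ creates no active integer, so $m_{l+1}\le m_l$. After step $l$, fewer than $m_l/2$ free indices satisfy $|x_k|\ge a/m_l$. As $a/m_{l+1}\ge a/m_l$, it follows that
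\begin{equation}\label{eq:halving}
m_{l+1}<m_l/2 .
\end{equation}

When no integer is active, a second stage begins. As long as $\sum_{k\in F}|x_k|\ge a$, the set $\{(k,z_k):k\in F\}$ contains some $T\in\cT_0$. Add $(0,T)$ to $\gamma$ and remove $I(T)$ from $F$. This does not change $c(\gamma)$. When it stops, the first inequality in \eqref{eq:decomp} holds.

For the second inequality, fix an integer $j\ge1$ and count the indices with $|x_k-c_k(\gamma)|\ge a/j$. An index removed at step $l$ of the first stage has $|x_k-c_k(\gamma)|<a/m_l$, so it is counted only if $m_l\le j-1$. By \eqref{eq:halving} there are at most $2(j-1)$ such indices. Among the other indices at most $j-1$ are counted, because $j$ is not active at the end of the first stage. For $j=\lceil i/3\rceil$ the total $3(j-1)$ is less than $i$. Hence $(x-c(\gamma))_i^*<a/j\le3a/i$, which proves the claim.

\smallskip
\emph{Step 3: rounding.} Let $\cC_0(z)=\{0\}$. For $\ell\ge1$, let $\cC_\ell(z)$ consist of the vectors $c(\gamma)+(3a/\ell)\nu$, where $\gamma$ is a code for $z$ with $|I(\gamma)|=\ell$, and $\nu\in\Z^n$ is supported in $I(\gamma)$ and satisfies $\nu_i^*\le\ell/i$ for $i\le \ell$.

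Given $x$ and $\gamma$ as in \eqref{eq:decomp}, round the coordinates of $x-c(\gamma)$ in $I(\gamma)$ towards zero to multiples of $3a/\ell$. This yields a point of $\cC_\ell(z)$ at distance at most $3a+a=32Lnw$ from $x$. If $\gamma$ is empty, $x$ is within $a$ of the origin.

Each vector $\nu$ above satisfies $\prod_{k\in I(\gamma)}(1\vee|\nu_k|)\le\ell^\ell/\ell!\le e^\ell$. For a given code, the number of these vectors is therefore at most
\[
e^{2\ell}\sum_{\nu\in\Z^\ell}\ \prod_{k=1}^{\ell}(1\vee|\nu_k|)^{-2}=\Big(e^2\Big(1+\frac{\pi^2}3\Big)\Big)^\ell\le32^\ell .
\]
Together with \eqref{eq:codes}, this gives \eqref{eq:count}.
\end{proof}

\subsection{Moments of the covering number}\label{sec:mom}

We now return to general families and spaces.

\begin{thm}\label{thm:small}
Let $Z_{1:n}$ have independent components, and let $\cH$ be a pointwise measurable family that satisfies \eqref{eq:w} for some $w>0$.
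\begin{itemize}
\item[(i)] We have $\E N(2^{15}w)\le2$.
\item[(ii)] If moreover $|h_k|\le1$ for all $h\in\cH$ and all $k$, then $\|N(2^{18}w^{1/s})\|_s\le2$ for every $s\in[1,\infty)$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\cH_j$ consist of the first $j$ members of $\cH$, with their values clipped to $[-j,j]$ and rounded towards zero to multiples of $1/j$. This family satisfies the hypotheses, and it depends on each $Z_k$ only through a finitely valued function of $Z_k$. By Lemma \ref{lem:lsc} and Fatou's lemma, it suffices to treat $\cH_j$. We may thus use Proposition \ref{pro:sparse}, and (i) is the case $L=1024$.

For (ii) we may assume $w\le1$, as otherwise the covering number is $1$. Take $L=\lceil3072\,w^{1/s-1}\rceil$ and $R=32Lnw$, so that
\[
3\cdot2^{15}nw^{1/s}\le R\le2^{17}nw^{1/s}.
\]
We construct a covering of radius $2R$. A point of $[-1,1]^n$ within $R$ of $\cC_\ell(Z)$ has norm at most $\ell+R$. The ball centred at the origin therefore takes care of all $\ell\le R$.

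For $\ell>R$, clip the vectors of $\cC_\ell(Z)$ to $[-1,1]^n$, which does not increase their distance to any point of the trace. Then round their coordinates towards zero to multiples of $R/\ell$, which moves each vector by at most $R$. Let $N_\ell$ be the number of distinct vectors obtained. Counting all possible outcomes, and using \eqref{eq:count}, we get respectively
\[
N_\ell\le\binom n\ell\Big(\frac{3\ell}R\Big)^\ell\le\Big(\frac{9n}R\Big)^\ell,\qquad\quad \E N_\ell\le2\Big(\frac{1024}L\Big)^\ell=2\Big(\frac{2^{15}nw}R\Big)^\ell .
\]
Consequently
\[
\|N_\ell\|_s\le\|N_\ell\|_\infty^{1-1/s}(\E N_\ell)^{1/s}\le2\Big(\frac{2^{15}nw^{1/s}}R\Big)^\ell\le2\cdot3^{-\ell},
\]
and $\|N(2R/n)\|_s\le1+2\sum_{\ell\ge1}3^{-\ell}=2$.
\end{proof}

\begin{rem}
Part (i) extends to empirical $L^\beta$ covering numbers, $1\le\beta<\infty$, under the hypothesis $\E\sup_h\frac1n\sum_k|h_k(Z_k)|^\beta\le w^\beta$. Apply it to the functions $\psi\circ h_k$, where $\psi(u)=\operatorname{sgn}(u)|u|^\beta$, and use $|u-v|^\beta\le2^{\beta-1}|\psi(u)-\psi(v)|$.
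\end{rem}

Since part (i) allows unbounded functions, it gives the following form of the entropy criterion for the uniform law of large numbers.

\begin{cor}
Let $Z_1,Z_2,\dots$ be i.i.d.\ with law $P$, and let $\cF$ be a pointwise measurable class with a $P$-integrable envelope $H$. Then $\cF$ is $P$-Glivenko--Cantelli if and only if $\sup_n\E\,\cN_1(\cF,Z_{1:n},r)<\infty$ for every $r>0$.
\end{cor}

\begin{proof}
Sufficiency is classical: it is enough that $n^{-1}\log\cN_1(\cF,Z_{1:n},r)\to0$ in probability for every $r$ \cite[Theorem 2.4.3]{VW96}.

Conversely, a continuous function of finitely many Glivenko--Cantelli classes is again such a class, provided that it has an integrable envelope \cite[Theorem 3]{VW00}. Apply this to $\{|f-g|:f,g\in\cF\}$. The empirical $L^1$ distances on $\cF$ then converge uniformly to the $L^1(P)$ distances, almost surely and, by uniform integrability, in mean. Traces are bounded sets, so $\cF$ is totally bounded in $L^1(P)$.

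Partition $\cF$ into $M$ cells of $L^1(P)$ diameter at most $2^{-16}r$. For all large $n$, each cell, translated by one of its members, satisfies \eqref{eq:w} with $w=2^{-15}r$. Theorem \ref{thm:small}(i) gives $\E\,\cN_1(\cF,Z_{1:n},r)\le2M$ for these $n$. For the remaining $n$, the covering number is at most $\prod_k(1+H(Z_k)/r)$, which is integrable.
\end{proof}

\section{Annealed versus quenched entropy}\label{sec:main}

Section \ref{sec:quant} proves the comparison for general bounded families. Section \ref{sec:exa} presents the example that limits it. The two are combined in Section \ref{sec:trans}.

\subsection{From a quantile to the moments}\label{sec:quant}

\begin{thm}\label{thm:main}
Let $Z_{1:n}$ have independent components, and let $\cH$ be a pointwise measurable family with values in an interval of length $B$. Suppose that $\PP(N(r)\le M)\ge\alpha$ for some $r\ge0$, $M\ge1$ and $\alpha\in(0,1]$, and put
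\[
\eps=\frac rB+\frac{\log(2M/\alpha)}n .
\]
Then
\[
\E N(2^{20}B\eps)\le2M,\qquad\text{and}\qquad\big\|N(2^{23}B\eps^{1/s})\big\|_s\le2M\quad\text{for every }s\in[1,\infty).
\]
\end{thm}

\begin{proof}
We may assume that the interval is $[0,1]$. Write $d_z(h,g)=\sum_k|h_k(z_k)-g_k(z_k)|$. We will find a nonrandom partition of $\cH$ into at most $M$ cells such that each cell $\cH'$ and each $g\in\cH'$ satisfy
\begin{equation}\label{eq:cell}
\E\sup_{h\in\cH'}d_Z(h,g)\le32n\eps .
\end{equation}
Applying Theorem \ref{thm:small} with $w=32\eps$ to the families $\cH'-g$, and adding over the cells, then proves both assertions. The partition comes from a classical symmetrization; see \cite{Hau92}, and \cite{RST17} for a similar use of two samples.

Let $Z'$ be an independent copy of $Z$, and define
\[
A=\{z:\cN_1(\cH,z,r)\le M\},\qquad\Delta(z,z')=\sup_{h,g\in\cH}\big(d_z(h,g)-3d_{z'}(h,g)\big).
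\]
Let $A_2$ be the set of pairs $(z,z')$ for which $\{(h(z),h(z')):h\in\cH\}\subset\R^{2n}$ can be covered by at most $M^2$ balls of $\ell^1$ radius $2nr$. This Borel set contains $A\times A$ and is invariant under each exchange $z_k\leftrightarrow z_k'$.

Fix $(z,z')\in A_2$ and such a covering, with centres in $[0,1]^{2n}$. The coordinatewise absolute differences of two centres form at most $M^4$ vectors $(u,u')\in[0,1]^{2n}$. Every vector $(|h-g|(z),|h-g|(z'))$ is within $4nr$ of one of them. Therefore
\[
\Delta(z,z')\le12nr+\max_{(u,u')}\sum_k(u_k-3u_k'),
\]
and this persists when the same exchanges are applied to $(z,z')$ and to the vectors $(u,u')$. Make the exchanges independently with probability $1/2$; this preserves the law of $(Z,Z')$. For each $k$,
\[
\tfrac12e^{(u_k-3u_k')/2}+\tfrac12e^{(u_k'-3u_k)/2}=e^{-(u_k+u_k')/2}\cosh(u_k-u_k')\le1,
\]
because $\cosh x\le e^{x^2/2}$ and $(u_k-u_k')^2\le u_k+u_k'$. Markov's inequality and the union bound give, for $t=2\log(2M^4/\alpha^2)$,
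\[
\PP\big((Z,Z')\in A_2,\ \Delta(Z,Z')>12nr+t\big)\le M^4e^{-t/2}=\alpha^2/2 .
\]
Hence
\[
\PP\big(Z'\in A,\ \Delta(Z,Z')\le12nr+t\big)\ge\PP(Z'\in A)^2-\alpha^2/2\ge\PP(Z'\in A)\,\alpha/2 ,
\]
and there is $z'\in A$ with $\PP(\Delta(Z,z')\le12nr+t)\ge\alpha/2$.

Partition $\cH$ into at most $M$ cells of $d_{z'}$-diameter at most $2nr$. For a cell $\cH'$ and $g\in\cH'$, the variable $\Sigma=\sup_{h\in\cH'}d_Z(h,g)$ satisfies
\begin{equation}\label{eq:quantile}
\PP(\Sigma\le18nr+t)\ge\alpha/2 .
\end{equation}
Let $\Sigma_k$ be the same supremum with the $k$-th summand omitted. Then $0\le\Sigma-\Sigma_k\le1$ and $\sum_k(\Sigma-\Sigma_k)\le\Sigma$. For functions of independent variables with these two properties,
\[
\log\E e^{\theta(\Sigma-\E\Sigma)}\le(e^\theta-\theta-1)\,\E\Sigma\qquad(\theta\in\R);
\]
see \cite{BLM00} or \cite[Theorem 6.12]{BLM13}. Taking $\theta=-1$ and using \eqref{eq:quantile}, we obtain
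\[
(1-e^{-1})\,\E\Sigma\le18nr+t+\log(2/\alpha)\le18nr+8\log(2M/\alpha).
\]
This implies \eqref{eq:cell}.
\end{proof}

\begin{cor}\label{cor:ent}
For $Z$ and $\cH$ as in Theorem \ref{thm:main}, if $\E\log N(r)\le Q$, then
\[
\log\E N\Big(2^{21}\Big(r+\frac{B(Q+1)}n\Big)\Big)\le Q+2 .
\]
In particular, the critical radii
\[
r_{\rm que}=\inf\Big\{r\ge\frac Bn:\E\log N(r)\le\frac{nr}B\Big\},\qquad r_{\rm ann}=\inf\Big\{r\ge\frac Bn:\log\E N(r)\le\frac{nr}B\Big\}
\]
satisfy $r_{\rm que}\le r_{\rm ann}\le2^{23}r_{\rm que}$.
\end{cor}

\begin{proof}
By Markov's inequality, $\PP(\log N(r)\le Q+1)\ge1/(Q+1)\ge e^{-Q}$. Apply Theorem \ref{thm:main} with $M=e^{Q+1}$ and $\alpha=e^{-Q}$, for which $\log(2M/\alpha)\le2(Q+1)$. For the critical radii, use Jensen's inequality in one direction and the case $Q=nr/B\ge1$ in the other.
\end{proof}

\subsection{An example}\label{sec:exa}

\begin{exa}\label{exa}
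Let $0<p\le1$, and let $Z_{1:n}$ be i.i.d.\ and uniform on $[0,1]$. Let $\cG_p$ be the class of continuous functions $[0,1]\to[0,1]$ that vanish on $[p,1]$. This class is convex, and it is pointwise measurable because it is separable in the supremum norm.
\end{exa}

\begin{lem}\label{lem:exa}
In Example \ref{exa}, suppose that $np\ge1$. Then $\PP(N(p)=1)\ge1/2$, and for all $r>0$ and $s\in[1,\infty)$,
\[
\E\log N(r)\le np\log\Big(1+\frac pr\Big),\qquad\qquad\|N(r)\|_s\ge\Big(\frac{p^{1/s}}{2er}\Big)^n .
\]
\end{lem}

\begin{proof}
Let $K$ be the number of observations in $[0,p)$. Almost surely, the trace is the unit cube on the corresponding $K$ coordinates. A grid of midpoints gives $N(r)\le\lceil K/(2nr)\rceil^K$, which we read as $1$ when $K=0$. In particular $N(p)=1$ on the event $K\le2np$, whose probability is at least $1/2$.

Next, $\E K^2\le np(1+np)\le2(np)^2$. Jensen's inequality for the probability with density $K/(np)$ gives
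\[
\E\log N(r)\le\E\Big[K\log\Big(1+\frac K{2nr}\Big)\Big]\le np\log\Big(1+\frac{\E K^2}{2nr\cdot np}\Big)\le np\log\Big(1+\frac pr\Big).
\]
Finally, an $\ell^1$ ball of radius $nr$ has volume $(2nr)^n/n!\le(2er)^n$, so
\begin{equation}\label{eq:vol}
\cov([0,1]^n,nr)\ge(2er)^{-n}.
\end{equation}
The last assertion follows because $K=n$ with probability $p^n$.
\end{proof}

\begin{cor}\label{cor:sharp}
For every $n$ and every $r\in[1/n,1]$, there are a $[0,1]$-valued class and an i.i.d.\ sample that satisfy the hypothesis of Theorem \ref{thm:main} with $M=1$ and $\alpha=1/2$, and for which
\[
\big\|N(\eps^{1/s}/45)\big\|_s\ge e^n\qquad\text{for every }s\in[1,\infty).
\]
\end{cor}

\begin{proof}
Take $p=r$ in Lemma \ref{lem:exa}. Then $\eps=r+(\log4)/n\le3r$, so $\eps^{1/s}/45\le p^{1/s}/15$. It remains to note that $15>2e^2$.
\end{proof}

Thus the radius $B\eps^{1/s}$ in Theorem \ref{thm:main} is optimal up to a universal factor, simultaneously for all $s$. In particular, no moment of order $s>1$ admits such a bound at a radius proportional to $B\eps$.

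\subsection{The largest annealed entropy}\label{sec:trans}

Let $\Phi_\kappa(n,r,Q)$ be the supremum of $\log\E N(\kappa r)$ over all pointwise measurable $[0,1]$-valued families and all independent samples of size $n$ for which $\E\log N(r)\le Q$.

\begin{thm}\label{thm:transition}
Let $\kappa\ge2^{23}$, $1/n\le r\le1/(30\kappa)$ and $0\le Q\le n$, and put $x=Q/(nr)$.
\begin{itemize}
\item[(i)] If $x\le1$, then $Q-1\le\Phi_\kappa(n,r,Q)\le Q+2$.
\item[(ii)] If $x\ge2$, then
\[
n\log\frac{x}{2e\kappa\log(1+x)}\le\Phi_\kappa(n,r,Q)\le n\log(1+x)+Q+2 .
\]
This lower bound already holds for convex classes and i.i.d.\ samples.
\end{itemize}
\end{thm}

\begin{proof}
Since $nr\ge1$, Corollary \ref{cor:ent} gives $\log\E N(R)\le Q+2$ for $R=2^{21}(2+x)r$. If $x\le1$, then $R\le\kappa r$, which proves the upper bound in (i). If $x\ge2$, then $2R/(\kappa r)\le x$. In an $n$-dimensional normed space, a ball of radius $R$ is covered by at most $(1+2R/(\kappa r))^n$ balls of radius $\kappa r$. This proves the upper bound in (ii).

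For the lower bound in (i), take a maximal subset of $[0,1]^n$ whose points are at mutual $\ell^1$ distances greater than $2n\kappa r$. By \eqref{eq:vol}, it has at least $(4e\kappa r)^{-n}\ge e^n$ elements. Regard $\lfloor e^Q\rfloor$ of them as constant sequential functions. Then $N(r)=N(\kappa r)=\lfloor e^Q\rfloor\ge e^{Q-1}$.

For the lower bound in (ii), take $p=rx/\log(1+x)$ in Example \ref{exa}. We have $r\le p\le rx\le1$, and in particular $np\ge1$. Lemma \ref{lem:exa} gives
\[
\E\log N(r)\le np\log(1+x)=Q,\qquad\log\E N(\kappa r)\ge n\log\frac p{2e\kappa r}.\qedhere
\]
\end{proof}

\begin{rem}
For fixed $\kappa$, both bounds in (ii) are $(1+o(1))\,n\log x$ as $x\to\infty$, which gives \eqref{eq:introtrans}. There is also $x_0=x_0(\kappa)$ such that the lower bound is at least $n$ for $x\ge x_0$. If $r\le1/x_0$, the worst annealed entropy therefore passes from at most $nr+2$ to at least $n$ while $Q$ passes from $nr$ to $x_0nr$. At the latter point it exceeds the quenched entropy by a factor of order $1/r$. We do not locate the transition within the window $1<x<x_0$.
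\end{rem}

\section{Consequences for truncated least squares}\label{sec:ls}

We recall in Section \ref{sec:set} how the annealed entropy enters \cite{Bar22}. In Section \ref{sec:cons} we replace it by the quenched entropy and measure the gain.

\subsection{The setting}\label{sec:set}

Let $(X_k,Y_k)$, $1\le k\le n$, be independent. Let $T_B$ denote truncation to $[-B,B]$, and let $\phi_k(X_k)=\E[T_BY_k\mid X_k]$. For a pointwise measurable class $\cG$, write $N(r)=\cN_1(T_B\cG,X_{1:n},r)$ and
\[
h_{g,k}=|g(X_k)-T_BY_k|^2-|\phi_k(X_k)-T_BY_k|^2,\qquad\Gamma_\lambda=\sup_{g\in T_B\cG}\frac1n\sum_{k=1}^n(\E h_{g,k}-\lambda h_{g,k}).
\]
The proofs of \cite[Theorems 4.1 and 4.2]{Bar22} bound the average excess risk of truncated least squares by $\Gamma_\lambda$ plus a term that involves only the best hypothesis. They then use the following inequality from \cite[Section 3.2]{BG19}, which we quote in the form given in \cite{Bar22}. For $c,\lambda>1$ and $\eta\ge\eta_n$,
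\begin{equation}\label{eq:bg}
\PP(\Gamma_\lambda\ge\eta)\le2(c+1)(2c+3)\,\E N(\rho(\eta))\,e^{-bn\eta},
\end{equation}
where
\begin{gather*}
\eta_n=8B^2\Big(\sqrt{(\lambda-1)^2+c(c+1)\lambda^2/n}-(\lambda-1)\Big),\qquad\rho(\eta)=\frac{(1-1/c)\,\eta}{32B(\lambda(c-1)+1)},\\
b=\frac{(1-1/c)^3(1-1/\lambda)}{32B^2\big(\frac13(1-1/c)(1-1/\lambda)+2\lambda-1\big)^2}.
\end{gather*}
In \cite[Theorem 4.1]{Bar22} the radius is frozen at $\rho(\eta_n)$. Per observation, this gives the remainder
\begin{equation}\label{eq:rem}
\eta_n\vee\frac1{bn}\log\frac{2(c+1)(2c+3)\,\E N(\rho(\eta_n))}\delta
\end{equation}
at confidence $1-\delta$. The remainder in \cite[Theorem 4.2]{Bar22} is six times \eqref{eq:rem}, with $\delta/2$ in place of $\delta$. The numerical bounds in \cite[Section 4.3]{Bar22} use the radii $0.094B/n$ and $B/(24n)$.

\subsection{A bound with the quenched entropy}\label{sec:cons}

\begin{cor}\label{cor:ls}
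In this setting, suppose that $\E\log N(r)\le Q$. For $\lambda\in(1,2]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
\Gamma_\lambda\le2^{30}\Big(Br+\frac{B^2(Q+1)}n\Big)+\frac{5000B^2}{(\lambda-1)n}\Big(Q+6+\log\frac1\delta\Big).
\end{equation}
\end{cor}

\begin{proof}
For $c=2$ and $\lambda\le2$ we have
\[
\eta_n\le\frac{96B^2}{(\lambda-1)n},\qquad\rho(\eta)\ge\frac\eta{192B},\qquad b\ge\frac{\lambda-1}{5000B^2}.
\]
Let $\eta$ be the right-hand side of \eqref{eq:new}. Then $\eta\ge\eta_n$ and $\rho(\eta)\ge2^{21}(r+2B(Q+1)/n)$. Corollary \ref{cor:ent}, for an interval of length $2B$, gives $\E N(\rho(\eta))\le e^{Q+2}$. The right-hand side of \eqref{eq:bg} is thus at most $42e^{-4}\delta<\delta$.
\end{proof}

\begin{pro}\label{pro:ls}
Let $n\ge36$, let $X_{1:n}$ be i.i.d.\ and uniform on $[0,1]$, and let $\cG=B\cG_p$.
\begin{itemize}
\item[(i)] If $p=2/n$, then at both radii $0.094B/n$ and $B/(24n)$ the quenched entropy is at most $8$ and the annealed entropy is at least $n$.
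\item[(ii)] If $p=6/\sqrt n$, then \eqref{eq:rem} is at least $32B^2$ for all $c,\lambda>1$ and $\delta\in(0,1)$.
\end{itemize}
In both cases, Corollary \ref{cor:ls} gives a bound of order $B^2p$ for fixed $\lambda$ and $\delta$.
\end{pro}

\begin{proof}
By Lemma \ref{lem:exa}, $\log\E N(\rho)\ge n$ whenever $\rho\le Bp/15$. In (i) both radii satisfy this condition, and the quenched entropy is at most $2\log49<8$.

For (ii), the inequalities $\eta_n\le8B^2\lambda\sqrt{c(c+1)/n}$ and $\rho(\eta)\le\eta/(32Bc\lambda)$ give
\[
\rho(\eta_n)\le\frac B4\sqrt{\frac{c+1}{cn}}\le\frac B{\sqrt{8n}}\le\frac{Bp}{15}.
\]
Since $1/b\ge32B^2$, the claim follows. For the last assertion take $r=Bp$, for which Lemma \ref{lem:exa} allows $Q=np$.
\end{proof}

\begin{rem}
In case (i), the numerical remainders of \cite{Bar22} can therefore be improved by a factor of order $n$. Fast rates that depend on typical samples are also available by other routes, such as local Rademacher complexities \cite{BBM05}. What Theorem \ref{thm:main} adds is that annealed inequalities such as \eqref{eq:bg} already contain them, up to universal constants. The loss in Proposition \ref{pro:ls} comes from evaluating the mean covering number below the critical radius.
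\end{rem}

\begin{thebibliography}{GKKW02}

\bibitem[AKLL02]{AKLL02} A.~Antos, B.~K\'egl, T.~Linder and G.~Lugosi. Data-dependent margin-based generalization bounds for classification. \emph{J. Mach. Learn. Res.}, 3:73--98, 2002.

\bibitem[Bar22]{Bar22} D.~Barrera. Confidence intervals for nonparametric regression. arXiv preprint, March 2022.

\bibitem[BBM05]{BBM05} P.~L. Bartlett, O.~Bousquet and S.~Mendelson. Local Rademacher complexities. \emph{Ann. Statist.}, 33:1497--1537, 2005.

\bibitem[BG19]{BG19} D.~Barrera and E.~Gobet. Quantitative bounds for concentration-of-measure inequalities and empirical regression: the independent case. \emph{J. Complexity}, 52:45--81, 2019.

\bibitem[BLM00]{BLM00} S.~Boucheron, G.~Lugosi and P.~Massart. A sharp concentration inequality with applications. \emph{Random Structures Algorithms}, 16:277--292, 2000.

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

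\bibitem[BMM22]{BMM22} W.~Bednorz, R.~Martynek and R.~Meller. The suprema of selector processes with the application to positive infinitely divisible processes. arXiv preprint, 2022.

\bibitem[GKKW02]{GKKW02} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[GZ84]{GZ84} E.~Gin\'e and J.~Zinn. Some limit theorems for empirical processes. \emph{Ann. Probab.}, 12:929--989, 1984.

\bibitem[Hau92]{Hau92} D.~Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. \emph{Inform. and Comput.}, 100:78--150, 1992.

\bibitem[PP24]{PP24} J.~Park and H.~T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. \emph{Ann. of Math.}, 199:1293--1321, 2024.

\bibitem[RST17]{RST17} A.~Rakhlin, K.~Sridharan and A.~B. Tsybakov. Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli}, 23:789--824, 2017.

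\bibitem[Vap98]{Vap98} V.~N. Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

\bibitem[VC81]{VC81} V.~N. Vapnik and A.~Ya. Chervonenkis. Necessary and sufficient conditions for the uniform convergence of means to their expectations. \emph{Theory Probab. Appl.}, 26:532--553, 1981.

\bibitem[VW96]{VW96} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[VW00]{VW00} A.~W. van der Vaart and J.~A. Wellner. Preservation theorems for Glivenko--Cantelli and uniform Glivenko--Cantelli classes. In \emph{High Dimensional Probability II}, pages 115--133. Birkh\"auser, 2000.

\end{thebibliography}

\end{document}
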